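# Short Proofs for Three Prior Near-ignorance Models on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this paper is to give a short, self-contained proof of the main result of Mangili and Benavoli: the imprecise normalized Gamma model satisfies the representation invariance principle and encompasses the Imprecise Dirichlet Model (IDM). We obtain invariance, for all bounded measurable inferences and all counts, from one linear identity between unnormalized integrals. We also give short proofs of the bounds on the posterior means, for nonempty samples, in the Gamma, stable and inverse Gaussian models. The stable bounds hold for all samples when the stable index is at most $1/2$, and we determine exactly when they fail for larger indices. The inverse Gaussian bounds need no further hypothesis. The two numbered conjectures of Mangili and Benavoli follow.

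**Keywords:** Prior near-ignorance, Representation invariance, Normalized Infinitely Divisible distribution, Imprecise Dirichlet Model.

## 1. Introduction

Suppose that $N$ independent observations fall in $M\ge2$ categories with unknown probabilities $P=(P_1,\dots,P_M)$, and let $n=(n_1,\dots,n_M)$ be the counts. When nothing is known about $P$, Walley [2] recommends updating a whole set of priors and reporting the infimum $\underline E[f|n]$ and the supremum $\overline E[f|n]$ of the posterior expectations of $f(P)$. His IDM [3] uses the Dirichlet priors whose parameter lies in

$$\Delta_M(s)=\Big\{\alpha\in(0,\infty)^M:\ \textstyle\sum_j\alpha_j=s\Big\},$$

for a fixed $s>0$. It satisfies the *representation invariance principle* (RIP): splitting or merging categories does not change an inference that can be expressed in both descriptions. Other invariant models are studied in [4, 5].

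Mangili and Benavoli [1] introduced three alternatives to the IDM, based on the Normalized Infinitely Divisible (NID) distributions of [6]. Their main result is that one of them, the Gamma model, contains the IDM and still satisfies RIP [1, Theorem 9]. They complement it with the lower and upper posterior means of the stable, inverse Gaussian and Gamma models [1, Theorems 3, 5 and 7]. For the first two models these depend on conditions that are left as conjectures. We know of no other proofs of these four theorems.

We reprove all four. For RIP, we test the sign of an unnormalized integral over the positive orthant, so that splitting a category becomes a single substitution. This proof (Appendix A.1) uses only Bayes' rule and can be read on its own. For the stable and inverse Gaussian models, a first-order recursion replaces the calculations with Bell polynomials, and it proves the conjectures as well. One case of the stable upper bound in [1], with index above $1/2$, is false as stated; Section 3 gives the exact range of validity.

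Several ingredients are known. The latent variable of Section 2 is due to James, Lijoi and Prünster [7], and Proposition 1 restates the moment formula of [1, 6]. That a sum of Gamma variables is a mixture of Gamma variables is classical [8], and the same mixing underlies the proof of RIP in [1]. The sign test is the usual form of the generalized Bayes rule [2]. Related predictive formulae for stable and inverse Gaussian priors appear in [9, 10].

Section 2 sets up the posterior means. Sections 3–5 treat the three models and Section 6 treats invariance. Section 7 compares the arguments with those of [1]. All proofs are collected in the appendix.

## 2. Posterior means under NID priors

### 2.1. A general formula

Let $X_1,\dots,X_M$ be independent positive random variables. Write $|x|=\sum_jx_j$ and put $P=X/|X|$. An NID prior is the law of $P$ when the $X_j$ are infinitely divisible, and an imprecise NID (INID) model is a set of such priors. Rescaling all the $X_j$ by a common factor does not change $P$. By Bayes' rule,

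$$E[f|n]=\frac{E\big[f(P)\,|X|^{-N}\prod_jX_j^{n_j}\big]}{E\big[|X|^{-N}\prod_jX_j^{n_j}\big]}.\tag{1}$$

For $u>0$ and integers $h\ge 0$, define

$$\mu_{j,h}(u)=E[X_j^he^{-uX_j}]=(-d/du)^hE[e^{-uX_j}].$$

**Proposition 1.** *Let $N\ge1$, and let $U>0$ have density proportional to $u^{N-1}\prod_j\mu_{j,n_j}(u)$. Then*

$$N\,E[P_i|n]=E\left[\frac{U\mu_{i,n_i+1}(U)}{\mu_{i,n_i}(U)}\right].\tag{2}$$

### 2.2. Stable and inverse Gaussian variables

After a common rescaling, the stable and inverse Gaussian models of [1] both have

$$E[e^{-uX_j}]=\exp\{-\alpha_j[(u+\tau)^\gamma-\tau^\gamma]\},\qquad\alpha\in\Delta_M(s).\tag{3}$$

The $\gamma$-stable model has $0<\gamma<1$ and $\tau=0$. The inverse Gaussian model has $\gamma=1/2$ and $\tau=\lambda^2>0$. For $x\ge0$, define

$$\varphi_0=\varphi_1=e^{-x},\qquad\varphi_{h+1}=(h-\gamma)\varphi_h-\gamma x\varphi_h'\quad(h\ge1),\qquad r_h=-\varphi_h'/\varphi_h.\tag{4}$$

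**Lemma 1.**

*(a) Each $e^x\varphi_h(x)$ is a polynomial with positive coefficients.*

*(b) If $\gamma\le1/2$ or $h\le1$, then $-e^x\varphi_h'(x)$ has nonnegative coefficients, so that $r_h\ge0$. Otherwise $r_h(0)<0$.*

*(c) If $\gamma=1/2$, then $r_h(x)$ is nondecreasing in $x$ and nonincreasing in $h$.*

For $\gamma=1/2$ and $h\ge1$, $r_h$ is the Bessel ratio $K_{h-3/2}/K_{h-1/2}$, whose monotonicity is known (see, e.g., [11]). We prove it directly.

Let $m$ be the number of observed categories, let $t^+=\max(t,0)$, and put $w(y)=1-\tau y^{-1/\gamma}$.

**Proposition 2.** *Assume (3) and $N\ge1$. Then $E[P_i|n]=F_i(\alpha)$, where*

$$N F_i(\alpha)=E\Big[w(Y)\big\{(n_i-\gamma)^++\gamma\alpha_iY\,r_{n_i}(\alpha_iY)\big\}\Big]\tag{5}$$

*and $Y$ has density proportional to*

$$w(y)^{N-1}y^{m-1}\prod_j\varphi_{n_j}(\alpha_jy),\qquad y>\tau^\gamma.\tag{6}$$

*These formulae define continuous functions $F_1,\dots,F_M$ on $[0,\infty)^M\setminus\{0\}$, with $\sum_iF_i=1$.*

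Hence the lower and upper posterior means are the minimum and the maximum of $F_i$ on the closure of $\Delta_M(s)$. We denote the vertices of this closed simplex by $se_1,\dots,se_M$.

## 3. γ-stable INID model

Take $\tau=0$ in (3), and let $m_i$ be the number of observed categories other than $i$.

**Theorem 1.** *Let $N\ge1$ and $0<\gamma<1$.*

*(i) The equality $\underline E[P_i|n]=(n_i-\gamma)^+/N$ holds if and only if $\gamma\le1/2$ or $n_i\le1$. The bound is then approached as $\alpha_i\to0$, whatever the other parameters are.*

*(ii) The equality $\overline E[P_i|n]=(n_i+\gamma m_i)/N$ holds if and only if $\gamma\le1/2$ or $n_j\le1$ for all $j\ne i$. The bound is then approached as $\alpha_i\to s$.*

These are the two formulae of [1, Theorem 3]. They are stated there under the hypothesis

$$\Gamma(1-\gamma)C_{n_i,k-1}-\gamma(k-1)C_{n_i,k}\ge0,\qquad k=2,\dots,n_i,\tag{7}$$

where $C_{h,k}$ is the partial Bell polynomial $B_{h,k}$ evaluated at $\Gamma(1-\gamma),\Gamma(2-\gamma),\dots$. The next result settles [1, Conjecture 1].

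**Corollary 1.** *For $n_i\ge2$, condition (7) holds if and only if $\gamma\le1/2$.*

Theorem 1 therefore contains [1, Theorem 3], except for the upper bound when $\gamma>1/2$, $n_i\le1$ and some other count is at least 2. In that case (7) is vacuous but, by part (ii), the upper formula is false. For that formula, (7) should be required of every $j\ne i$.

**Example 1.** Let $\gamma=0.8$, $n=(2,1)$ and $\alpha=(0.1,0.9)$. Formula (5) gives $E[P_2|n]=49/75$, in agreement with [1, Table 1]. This exceeds $(n_2+\gamma m_2)/N=3/5$.

## 4. Inverse Gaussian INID model

Take $\gamma=1/2$ and $\tau=\lambda^2$ in (3). Put $b=s\lambda$ and

$$J_N[g]=\int_b^\infty(1-b^2/x^2)^{N-1}x^{m-1}g(x)\,dx.$$

**Theorem 2.** *Let $N\ge1$, and let $j^*$ have the smallest count among the categories other than $i$. The lower and upper posterior means of $P_i$ are approached as $\alpha\to se_{j^*}$ and $\alpha\to se_i$, respectively. They are*

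$$\underline E[P_i|n]=\frac{(n_i-\frac12)^+}{N}\,\frac{J_{N+1}[\varphi_{n_{j^*}}]}{J_N[\varphi_{n_{j^*}}]},\qquad
\overline E[P_i|n]=\frac{J_{N+1}[g_i]}{N\,J_N[\varphi_{n_i}]},\tag{8}$$

*where $g_i=\varphi_{n_i+1}$ if $n_i\ge1$, and $g_i(x)=xe^{-x}/2$ if $n_i=0$.*

Expanding the integrals gives exactly [1, Eqs. (36)–(37)]; see Appendix A.7. Thus [1, Theorem 5] holds without its two provisos, and [1, Conjecture 2], which places the supremum at $se_i$, is true.

**Example 2.** For $N=n_i=1$ and $s\lambda=1$, the lower mean is $\frac e2\int_1^\infty(1-x^{-2})e^{-x}dx\approx0.2982$, the value reported in [1, Section 8.1].

## 5. Gamma INID model

Now let $X_j$ have density proportional to $x^{\alpha_j-1}e^{-\beta_jx}$, with $\alpha\in\Delta_M(s)$ and $\beta\in(0,\infty)^M$. The normalization $|\beta|=1$ used in [1] gives the same priors, since it is a common rescaling.

Equal rates $\beta_j$ give the Dirichlet priors. The model therefore contains the IDM with the same $s$, and all its intervals contain those of the IDM. For a set $A$ of categories, let $P_A$, $n_A$ and $\alpha_A$ denote sums over $A$.

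**Theorem 3.** *Let $N\ge1$, and let $A$ be a nonempty proper set of categories. Then*

$$\underline E[P_A|n]=\max\Big(0,\frac{n_A-s}N\Big),\qquad\overline E[P_A|n]=\min\Big(1,\frac{n_A+s}N\Big).\tag{9}$$

*The upper bound is approached by taking rate $\varepsilon$ on $A$ and rate $1$ elsewhere, and letting first $\varepsilon\to0$ and then $\alpha_A\to s$. The lower bound is approached in the same way with the complement of $A$. If the rates are required to be equal, the bounds are $n_A/(N+s)$ and $(n_A+s)/(N+s)$.*

The case $A=\{i\}$ is [1, Theorem 7].

## 6. Invariance properties

A *refinement* divides each category into finitely many subcategories. The probabilities $P'$ and counts $n'$ of the subcategories add up, within each category, to $P$ and $n$. A function of $P$ is thus also a function of $P'$. We can now state the main theorem.

**Theorem 4.** *Let $N\ge0$, and let $f$ be a bounded measurable function of $P$. For every refinement, the Gamma-INID models with the same $s$ on the original and on the refined categories satisfy*

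$$\underline E[f|n]=\underline E[f|n'],\qquad\overline E[f|n]=\overline E[f|n'].$$

*The same holds when both models are restricted to equal rates.*

For polynomial $f$, these are [1, Theorems 9 and 8].

As observed in [1], the other two models violate RIP. In the stable model with $\gamma\le1/2$, splitting a category $j\ne i$ into two observed subcategories raises $\overline E[P_i|n]$ by $\gamma/N$. In the inverse Gaussian model, passing from the counts $(1,2)$ to $(1,2,0)$ replaces $\varphi_2$ by $\varphi_0$ in the lower mean of $P_1$. This strictly lowers it, because $\varphi_2/\varphi_0=(1+x)/2$ and $1-b^2/x^2$ are both strictly increasing.

## 7. Proofs comparison

*Invariance.* The proof in [1, Appendices A.10–A.11] works with ratios of integrals over simplices. It reparametrizes all the categories at once, introduces a normalizing constant for each value of the within-category proportions, and selects a minimizing $\beta$. On the orthant the kernel is a product, so only the two factors being merged play a role. The sign test removes both the normalizing constants and the minimizer, which need not exist. What remains is identity (A.2), which also covers the IDM.

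*Stable model.* The proof in [1, Appendix A.4] manipulates Bell polynomials and has to assume (7). Here the lower bound is the inequality $r_h\ge0$, which is read off from the derivative of (4). Bell polynomials appear only when we translate into the notation of [1].

*Inverse Gaussian model.* The proof in [1, Appendix A.6] compares Bell expansions term by term and does not locate the supremum. Here we drop the constraint $|\alpha|=s$, and one monotonicity statement locates both extremes.

*Gamma bounds.* Our proof of Theorem 3 is a condensed form of [1, Appendix A.9], with the limits justified.

## 8. Conclusions

Representation invariance of the Gamma-INID model follows from one substitution in an unnormalized integral. The posterior bounds of all three models follow from formula (2) and the identity $\sum_iP_i=1$. The stable model with $\gamma>1/2$ remains incomplete: Theorem 1 says when the two simple formulae fail, but it does not give the bounds in those cases.

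## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 4

Fix $c\in\mathbb R$ and put $G(x)=(f(x/|x|)-c)\,|x|^{-N}$. By (1), $E[f|n]-c$ is a positive multiple of

$$I(\alpha,\beta)=\int_{(0,\infty)^M}G(x)\prod_jx_j^{\alpha_j+n_j-1}e^{-\beta_jx_j}\,dx.\tag{A.1}$$

The integral converges absolutely, since $\prod_jx_j^{n_j}\le|x|^N$. Hence $\underline E[f|n]\ge c$ if and only if $I\ge0$ for all parameters.

Every refinement is a succession of splits of one category into two. So let category 1 be split into parts $1a$ and $1b$. Put $\alpha_1=\alpha_{1a}+\alpha_{1b}$, $p=\alpha_{1a}+n_{1a}$ and $q=\alpha_{1b}+n_{1b}$. In the integral $I'$ of the refined model, $G$ depends on $x_{1a}$ and $x_{1b}$ only through their sum $x_1$. Substituting $x_{1a}=tx_1$ and $x_{1b}=(1-t)x_1$, with $dx_{1a}\,dx_{1b}=x_1\,dx_1\,dt$, gives

$$I'=\int_0^1t^{p-1}(1-t)^{q-1}\,I\big(\alpha,\ (t\beta_{1a}+(1-t)\beta_{1b},\,\beta_2,\dots,\beta_M)\big)\,dt.\tag{A.2}$$

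If $I\ge0$ for all parameters, then so is $I'$. Conversely, given $(\alpha,\beta)$, the choice $\alpha_{1a}=\alpha_{1b}=\alpha_1/2$ and $\beta_{1a}=\beta_{1b}=\beta_1$ makes $I'$ a positive multiple of $I(\alpha,\beta)$.

Thus $\underline E[f|n]\ge c$ if and only if $\underline E[f|n']\ge c$. As $c$ is arbitrary, the lower expectations agree. For the upper expectations, replace $f$ by $-f$. Both directions preserve equality of the rates, which gives the last assertion. □

### Appendix A.2. Proof of Proposition 1

Insert $|X|^{-N}=\Gamma(N)^{-1}\int_0^\infty u^{N-1}e^{-u|X|}du$ in the denominator of (1). By Tonelli's theorem and independence,

$$E\Big[\prod_jP_j^{n_j}\Big]=\frac1{\Gamma(N)}\int_0^\infty u^{N-1}\prod_j\mu_{j,n_j}(u)\,du.$$

Write the same identity with $n_i$ and $N$ increased by one, and divide. □

### Appendix A.3. Proof of Lemma 1

Put $\ell_h=-\varphi_h'$. Then $\ell_0=\ell_1=e^{-x}$, and differentiating (4) gives

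$$\ell_{h+1}=(h-2\gamma)\ell_h-\gamma x\ell_h'\qquad(h\ge1).\tag{A.3}$$

The map $g\mapsto cg-\gamma xg'$ sends $x^de^{-x}$ to $[(c-\gamma d)x^d+\gamma x^{d+1}]e^{-x}$. At step $h$ of either recursion, only the degrees $d\le h-1$ occur.

(a) In (4) we have $c-\gamma d\ge h(1-\gamma)>0$, so the coefficients stay positive.

(b) In (A.3) we have $c-\gamma d\ge h-\gamma(h+1)$, which is nonnegative if $\gamma\le1/2$. If $\gamma>1/2$ and $h\ge2$, then $\ell_h(0)=\prod_{j=1}^{h-1}(j-2\gamma)<0$, since only the first factor is negative.

(c) For $\gamma=1/2$, induction on (4) and (A.3) gives $\ell_{h+1}=x\varphi_h/2$ for $h\ge1$. Hence $\varphi_{h+1}(x)=\frac12\int_x^\infty t\varphi_h(t)\,dt$. Dividing by $\ell_{h+1}(x)$, we obtain for $x>0$

$$\frac1{r_{h+1}(x)}=\int_0^\infty\Big(1+\frac zx\Big)\exp\Big(-\int_0^zr_h(x+t)\,dt\Big)dz.$$

So if $r_h$ is nondecreasing, then $r_{h+1}$ is nondecreasing. Likewise, $r_{h+1}\le r_h$ implies $r_{h+2}\le r_{h+1}$. Both inductions start from $r_0=r_1=1$ and $r_2=x/(1+x)$. □

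### Appendix A.4. Proof of Proposition 2

Put $v=u+\tau$ and $x=\alpha_jv^\gamma$, so that $dx/du=\gamma x/v$. Up to the common factor $e^{\alpha_j\tau^\gamma}$, repeated differentiation of (3) gives

$$\mu_{j,0}=\varphi_0(x),\qquad\mu_{j,h}=\gamma x\,v^{-h}\varphi_h(x)\quad(h\ge1).\tag{A.4}$$

Therefore $v\,\mu_{j,h+1}/\mu_{j,h}=(h-\gamma)^++\gamma x\,r_h(x)$ for all $h\ge0$. With $Y=(U+\tau)^\gamma$ we have $U/(U+\tau)=w(Y)$, and Proposition 1 becomes (5)–(6). This holds for every $\alpha\in(0,\infty)^M$, so $\sum_iF_i=1$ there.

By Lemma 1(a), (5) is a ratio of two integrals, and the denominator is positive even when some $\alpha_j$ vanish. Each integrand is a power of $w\in[0,1]$, times $e^{-|\alpha|y}$, times a polynomial in $(\alpha,y)$. Dominated convergence gives continuity on $[0,\infty)^M\setminus\{0\}$, and the identity $\sum_iF_i=1$ extends to this set. □

### Appendix A.5. Proof of Theorem 1

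Here $w=1$, so (5) reads

$$NF_j(\alpha)=(n_j-\gamma)^++\gamma\alpha_j\,E[Y r_{n_j}(\alpha_jY)].$$

The last term vanishes at $\alpha_j=0$. By Lemma 1(b), it is nonnegative if $\gamma\le1/2$ or $n_j\le1$. Taking $j=i$ proves sufficiency in (i). Under the condition in (ii),

$$NF_i=N-\sum_{j\ne i}NF_j\le N-\sum_{j\ne i}(n_j-\gamma)^+=n_i+\gamma m_i,$$

with equality at $se_i$.

For necessity, let $\gamma>1/2$ and $n_j\ge2$, and take $\alpha=\varepsilon e_j+(s-\varepsilon)e_l$ with $l\ne j$. As $\varepsilon\to0$, dominated convergence shows that $E[Yr_{n_j}(\varepsilon Y)]$ tends to a positive multiple of $r_{n_j}(0)<0$. Hence $NF_j<n_j-\gamma$ for small $\varepsilon$. With $j=i$, this violates the equality in (i). With $l=i$, it gives $NF_i>n_i+\gamma m_i$, which violates the equality in (ii). □

### Appendix A.6. Proof of Corollary 1

Put $\theta=\gamma/\Gamma(1-\gamma)$. The $j$-th derivative of $v^\gamma$ is $(-1)^{j-1}\theta\,\Gamma(j-\gamma)v^{\gamma-j}$. Faà di Bruno's formula, $(e^g)^{(h)}=e^g\sum_kB_{h,k}(g',g'',\dots)$, and (A.4) then give

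$$\varphi_h(x)=\gamma^{-1}e^{-x}\sum_{k=1}^h\theta^kC_{h,k}\,x^{k-1}\qquad(h\ge1).\tag{A.5}$$

For $2\le k\le n_i$, the coefficient of $x^{k-2}$ in $-e^x\varphi_{n_i}'(x)$ is therefore $\theta^k/\gamma^2$ times the left-hand side of (7). Lemma 1(b) concludes the proof. □

### Appendix A.7. Proof of Theorem 2

We use Chebyshev's covariance inequality in the following form. If the ratio $\tilde\rho/\rho$ of two densities is nonincreasing, then a nondecreasing integrable function has no larger a mean under $\tilde\rho$ than under $\rho$.

The logarithmic derivative in $y$ of (6) is a term free of $\alpha$, minus

$$R_\alpha(y)=\sum_j\alpha_j\,r_{n_j}(\alpha_jy).$$

By Lemma 1, the function averaged in (5) is nondecreasing in $Y$, and it involves $\alpha$ only through $\alpha_i$. Consequently,

$$\tilde\alpha_i=\alpha_i\ \text{ and }\ R_{\tilde\alpha}\ge R_\alpha\quad\Longrightarrow\quad F_i(\tilde\alpha)\le F_i(\alpha).\tag{A.6}$$

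Raising $\alpha_j$ raises $R_\alpha$, so $F_i$ is nonincreasing in $\alpha_j$ for every pair $j\ne i$. Since $F_i=1-\sum_{j\ne i}F_j$, it follows that $F_i$ is nondecreasing in $\alpha_i$.

Now let $\alpha\in\Delta_M(s)$. Raising $\alpha_i$ to $s$ and lowering the other coordinates to $0$ gives $F_i(\alpha)\le F_i(se_i)$.

For the lower bound, let $\alpha^\circ$ be $\alpha$ with its $i$-th coordinate set to $0$. By Lemma 1(c),

$$R_{\alpha^\circ}(y)=\sum_{j\ne i}\alpha_jr_{n_j}(\alpha_jy)\le s\,r_{n_{j^*}}(sy)=R_{se_{j^*}}(y).$$

Hence $F_i(\alpha)\ge F_i(\alpha^\circ)\ge F_i(se_{j^*})$, by (A.6). Evaluating (5) at the two vertices, with $x=sy$, gives (8).

To recover [1, Eqs. (36)–(37)], insert (A.5), with $\theta=1/(2\sqrt\pi)$, in (8). Then use the binomial expansion

$$\int_b^\infty\Big(1-\frac{b^2}{x^2}\Big)^{N-1}x^{q-1}e^{-x}dx=(-b^2)^{N-1}\sum_{k=0}^{N-1}\binom{N-1}k(-b^2)^{-k}\,\Gamma(2+q+2k-2N;b),$$

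where $\Gamma(a;b)=\int_b^\infty t^{a-1}e^{-t}dt$. The last sum is the function $W(N,b,q)$ of [1]. □

### Appendix A.8. Proof of Theorem 3

Here $\mu_{j,h}(u)=\beta_j^{\alpha_j}\,\Gamma(\alpha_j+h)\,\Gamma(\alpha_j)^{-1}(u+\beta_j)^{-\alpha_j-h}$, so (2) gives

$$N\,E[P_j|n]=(\alpha_j+n_j)\,E\Big[\frac U{U+\beta_j}\Big].\tag{A.7}$$

With equal rates, the posterior means are proportional to $\alpha_j+n_j$. They therefore equal $(\alpha_j+n_j)/(N+s)$, which proves the last assertion.

In general, put $a=\alpha_A+n_A$. Summing (A.7) over $A$ gives $E[P_A|n]\le\min(1,a/N)$.

Take rate $\varepsilon$ on $A$ and rate $1$ elsewhere. The unnormalized density of $U$ is $u^{N-1}(u+\varepsilon)^{-a}(u+1)^{a-N-s}$. As $\varepsilon\downarrow0$, it increases to $u^{N-1-a}(u+1)^{a-N-s}$. This limit is integrable away from $0$, and it is integrable near $0$ exactly when $a<N$.

- If $a<N$, dominated convergence gives $E[U/(U+\varepsilon)]\to1$, so $E[P_A|n]\to a/N$.
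- If $a\ge N$, then $U\to0$ in probability. By (A.7), $E[P_j|n]\to0$ for every $j\notin A$, so $E[P_A|n]\to1$.

Letting $\alpha_A\to s$ gives the upper bound in (9). The lower bound follows from $P_A=1-P_{A^c}$. □
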